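\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{A short proof of global stability for parallel routes\\ under monotone route recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time route recommendations make the splitting of traffic depend on the current densities. Toso, Frasca and Kibangou modeled this feedback on two parallel routes with supply and demand constraints. For strictly monotone routing ratios, and under two upper bounds on the traffic demand, they proved that the route densities have a globally asymptotically stable equilibrium in free flow. This paper gives a short, self-contained proof of their theorem. We enclose the global attractor in the smallest possible box and show, by adding one inequality per route, that the box is a point. Existence, uniqueness and stability of the equilibrium all follow from this fact. The argument applies to any number of parallel single-cell routes with Lipschitz, monotone routing ratios. It needs neither strict monotonicity nor the bounds on the demand.
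\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Dynamical network flows, Monotone routing, Global asymptotic stability.}

\section{Introduction}

A navigation app directs its users away from roads that have become slow, and in doing so it changes the travel times on which its advice is based. The efficiency of this closed loop is usually assessed at an equilibrium. Such an assessment is meaningful only if traffic actually settles there.

Toso, Frasca and Kibangou \cite{tfk} studied this question for an origin and a destination joined by two routes, each of which can admit only a limited flow. Their main theorem \cite[Theorem~1]{tfk} concerns strictly monotone routing ratios and a traffic demand subject to two upper bounds. It states that the route densities have a globally asymptotically stable equilibrium, at which neither route is congested. Their study of \emph{partial demand transfer}, in which some of the demand stays queued at the origin, rests on this result.

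The proof in \cite{tfk} treats the dynamics as a switched system with four modes per route. It shows that the free-flow region is attractive and that solutions preserve the componentwise order. It then constructs the nullclines by the implicit function theorem, finds the equilibria of three subsystems, and checks case by case that they yield exactly one equilibrium of the full system. Finally, it invokes a stability criterion for monotone systems. The goal of this paper is to replace these steps by a single estimate.

\subsubsection*{Contribution}
We prove the theorem of \cite{tfk} without modes, nullclines, order preservation or an external stability criterion. The only tools are the basic properties of Lipschitz differential equations, the intersection property of nested compact sets, and the vanishing of a derivative at an extremum.

The idea is to compare the lower and upper corners $a$ and $b$ of the smallest box containing the global attractor. Passing from $a$ to $b$ increases the flow directed toward each Route~$l$ by at least $v_l(b_l-a_l)$, where $v_l>0$ is the free-flow speed. These flows always add up to the same total, so $a=b$.

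The argument also gives a more general statement at no extra cost. It covers any number of parallel single-cell routes, any constant demand, and Lipschitz routing ratios that are monotone in the weak sense.

\subsubsection*{Related works}
The model was introduced in \cite{tkf} and generalized in \cite{tfk}. It combines the supply and demand functions of the cell transmission model \cite{daganzo} with the monotone routing of \cite{como2013}. For many flow networks, monotonicity and conservation of mass lead to an $\ell_1$ contraction principle \cite{como2015,como2017}. As noted in \cite{tfk}, the supply constraints break that property here. Our summation over the routes is in the spirit of \cite{como2013,como2015}, but it is applied to the flows before saturation, and only at two points. More recently, \cite{garjani} proved asymptotic stability for a different model of parallel routes. There the inflows are not limited by a supply, the routing ratios have their own logit dynamics, and the slope of the announced travel times is bounded.

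Several of our ingredients are classical. The construction of the global attractor and its stability are standard \cite{hale}. Evaluating a differential equation where a coordinate is extremal is the idea behind the fluctuation lemma \cite{hhg}. Infima and suprema of limit sets are familiar from the theory of monotone systems with a unique equilibrium; see Jiang's criterion \cite{jiang} and its treatment in \cite{das}. In that criterion uniqueness is a hypothesis, and its verification is the longest part of the proof in \cite{tfk}. What we add is inequality \eqref{key}, which makes both the criterion and this verification unnecessary. These works are cited for credit, and the proof does not rely on any of their results.

\subsubsection*{Paper organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:stab} introduces the attractor, states the theorem and discusses its scope. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} proves the theorem.

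\section{Model description}\label{sec:model}

An origin and a destination are joined by $N\geq2$ parallel routes; in \cite{tfk}, $N=2$. Route~$l$ has length $L_l>0$, capacity $F_l>0$, critical density $C_l>0$, jam density $B_l>C_l$ and free-flow speed $v_l:=F_l/C_l$. Its state is a single density $x_l\in[0,B_l]$. The state space and the free-flow region are
\[
\Omega:=\prod_{l=1}^N[0,B_l],\qquad P:=\prod_{l=1}^N[0,C_l].
\]
Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

A constant demand $\Phi>0$ reaches the origin, and a part $u_l(x)$ of it is directed toward Route~$l$. The densities obey
\begin{equation}\label{sys}
\dot x_l=g_l(x):=\frac{1}{L_l}\Big(\min\{u_l(x),s_l(x_l)\}-d_l(x_l)\Big),\qquad l=1,\dots,N.
\end{equation}

\subsection{Supply and demand}
The supply and demand functions in \eqref{sys} are
\begin{equation}\label{sd}
s_l(x_l):=F_l\min\Big\{1,\frac{B_l-x_l}{B_l-C_l}\Big\},\qquad d_l(x_l):=\min\{v_lx_l,F_l\}.
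\end{equation}
They are nonnegative and Lipschitz on $[0,B_l]$, with $d_l(0)=s_l(B_l)=0$. Beyond this, we shall only use that
\begin{equation}\label{cross}
d_l<s_l\ \text{ on }[0,C_l),\qquad d_l>s_l\ \text{ on }(C_l,B_l],\qquad d_l\ \text{ is strictly increasing on }[0,C_l].
\end{equation}

\subsection{Routing ratios}
We require that a higher density on one route never reduces the flow directed toward another.

\begin{assum}[Monotone routing]\label{ass}
The functions $u_l:\Omega\to[0,\Phi]$ are Lipschitz, they satisfy $\sum_lu_l(x)=\Phi$ on $\Omega$, and $u_l$ is nondecreasing in $x_j$ for every $j\neq l$.
\end{assum}

Equivalently, the last condition says that, for $x,y\in\Omega$,
\begin{equation}\label{mono}
x\leq y,\quad x_l=y_l\qquad\Longrightarrow\qquad u_l(x)\leq u_l(y).
\end{equation}

\begin{rem}[The setting of \cite{tfk}]\label{rem:source}
In \cite{tfk}, $u_l(x)=\Phi R_l(\tau_1(x_1),\tau_2(x_2))$. The travel times $\tau_l:[0,B_l]\to\mathbb{R}_{>0}$ are strictly increasing and $C^1$, hence Lipschitz. The routing ratios $R_l:\mathbb{R}_{>0}^2\to[0,1]$, which aggregate informed and uninformed users, are Lipschitz and $C^1$ and add up to one. Assumption~1 of \cite{tfk} is that $\partial R_l/\partial\tau_j>0$ for $j\neq l$. Our Assumption~\ref{ass} therefore holds. The other two hypotheses of \cite[Theorem~1]{tfk}, namely $\Phi<F_1+F_2$ and $\Phi<v_lB_l$ for $l=1,2$, will not be needed.
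\end{rem}

\section{Equilibrium and stability analysis}\label{sec:stab}

An equilibrium $\overline x\in\Omega$ is \emph{stable} if, for every $\varepsilon>0$, all solutions that start in $\Omega$ close enough to $\overline x$ stay within distance $\varepsilon$ of it for $t\geq0$. It is \emph{globally asymptotically stable} if, in addition, every solution that starts in $\Omega$ converges to it.

It is convenient to have solutions for negative times too. We extend $g$ to $\mathbb{R}^N$ by evaluating it at the nearest point of $\Omega$. The extension is globally Lipschitz, say with constant $\Lambda$. It thus generates a flow of homeomorphisms $\varphi_t$, $t\in\mathbb{R}$, and Gr\"onwall's inequality gives
\begin{equation}\label{gron}
|\varphi_t(x)-\varphi_t(y)|\leq e^{\Lambda t}|x-y|,\qquad t\geq0.
\end{equation}
Since $d_l(0)=s_l(B_l)=0$, we have $g_l(x)\geq0$ whenever $x_l\leq0$, and $g_l(x)\leq0$ whenever $x_l\geq B_l$. Hence $\varphi_t(\Omega)\subseteq\Omega$ for $t\geq0$. The \emph{global attractor} is the set
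\[
K:=\bigcap_{t\in\mathbb{R}}\varphi_t(\Omega)\subseteq\Omega .
\]

\begin{lem}[Properties of the set $K$]\label{lem}
Under Assumption~\ref{ass}, the set $K$ is nonempty and compact, and $\varphi_t(K)=K$ for all $t\in\mathbb{R}$. Every open set $U\supseteq K$ contains $\varphi_t(\Omega)$ for all sufficiently large $t$.
\end{lem}
\begin{proof}
The sets $\varphi_t(\Omega)$ are nonempty and compact. They decrease with $t$, because $\varphi_{t+\theta}(\Omega)=\varphi_t(\varphi_\theta(\Omega))\subseteq\varphi_t(\Omega)$ for $\theta\geq0$. So $K$ is nonempty and compact. Applying the bijection $\varphi_t$ only shifts the index of the intersection, so $\varphi_t(K)=K$. Finally, the compact sets $\varphi_t(\Omega)\setminus U$ decrease and have empty intersection, so they are eventually empty.
\end{proof}

The stability problem is thus reduced to showing that $K$ is a single point of $P$.

\begin{thm}[Global asymptotic stability]\label{thm}
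Under Assumption~\ref{ass}, system \eqref{sys}--\eqref{sd} on $\Omega$ has a unique equilibrium $\overline x$. It belongs to $P$ and is globally asymptotically stable.
\end{thm}
\begin{proof}
The argument is given in Appendix~\ref{app}.
\end{proof}

By Remark~\ref{rem:source}, the case $N=2$ contains \cite[Theorem~1]{tfk}. As in that result, the statement concerns the routes only. The flow that they do not admit is stored on an access road of length $L_A$, whose density $x_A$ does not affect \eqref{sys} and satisfies $L_A\dot x_A=\sum_l\max\{u_l(x)-s_l(x_l),0\}$. Since $s_l(\overline x_l)=F_l$, Theorem~\ref{thm} yields
\[
\lim_{t\to+\infty}\frac{x_A(t)}{t}=\frac1{L_A}\sum_{l=1}^N\max\{u_l(\overline x)-F_l,0\}.
\]
This explains why no bound on $\Phi$ is needed: excess demand makes the queue grow, while the route densities still converge.

\begin{rem}[Logit routing on $N$ routes]
Take increasing $C^1$ travel times, a penetration rate $\alpha\in[0,1]$, a noise level $\eta>0$ and a probability vector $r^0$. The flows
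\[
u_l(x)=\Phi\left((1-\alpha)r_l^0+\alpha\,\frac{r_l^0e^{-\tau_l(x_l)/\eta}}{\sum_jr_j^0e^{-\tau_j(x_j)/\eta}}\right)
\]
are nonnegative and $C^1$ on $\Omega$, and they add up to $\Phi$. Increasing $x_j$ for some $j\neq l$ can only lower the denominator. Theorem~\ref{thm} therefore applies.
\end{rem}

\begin{rem}[Other supply and demand functions]
The proof never uses the formulas \eqref{sd}. It holds for all nonnegative Lipschitz functions $s_l,d_l$ that satisfy $d_l(0)=s_l(B_l)=0$ and \eqref{cross}. This includes the nonlinear functions of \cite[Remark~2]{tfk}, provided that they are Lipschitz.
\end{rem}

\section{Conclusion}\label{sec:concl}
For parallel single-cell routes with Lipschitz, monotone routing, global asymptotic stability follows from comparing two corners of the box around the attractor. Saturation causes no difficulty in this comparison. Where a density is largest, saturation can only lower the inflow, which is the direction we need. Where it is smallest, saturation is inactive unless that density is constant on the attractor. The argument uses the fact that all routes share one fixed total demand and discharge freely at the destination. It does not address networks with internal nodes or spillback from the destination.

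\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

\subsection{Reduction of the attractor to a point}
By Lemma~\ref{lem}, we can define $a,b\in\Omega$ by
\[
a_l:=\min_{x\in K}x_l,\qquad b_l:=\max_{x\in K}x_l ,
\]
so that $a\leq x\leq b$ for all $x\in K$. Fix $l$, and choose $p,q\in K$ with $p_l=a_l$ and $q_l=b_l$. The solutions through $p$ and $q$ remain in $K$ for all positive and negative times. Their $l$-th coordinates are therefore extremal at $t=0$, so $g_l(p)=g_l(q)=0$. That is,
\begin{equation}\label{ext}
d_l(a_l)=\min\{u_l(p),s_l(a_l)\},\qquad d_l(b_l)=\min\{u_l(q),s_l(b_l)\}.
\end{equation}
In particular $d_l(b_l)\leq s_l(b_l)$, and \eqref{cross} gives $b_l\leq C_l$. We claim that
\begin{equation}\label{key}
d_l(b_l)-d_l(a_l)\leq u_l(b)-u_l(a).
\end{equation}
If $a_l=b_l$, this is \eqref{mono}. Otherwise $a_l<C_l$, so $d_l(a_l)<s_l(a_l)$, and the first minimum in \eqref{ext} must equal $u_l(p)$. Then \eqref{ext} and \eqref{mono} give
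\[
d_l(a_l)=u_l(p)\geq u_l(a),\qquad d_l(b_l)\leq u_l(q)\leq u_l(b),
\]
which proves \eqref{key}. Adding \eqref{key} over all routes, we obtain
\[
\sum_{l=1}^N\big(d_l(b_l)-d_l(a_l)\big)\leq\Phi-\Phi=0 .
\]
Since $a_l\leq b_l\leq C_l$ and $d_l$ is strictly increasing on $[0,C_l]$, this forces $a=b$. Thus $K=\{\overline x\}$ with $\overline x\in P$, and $\overline x$ is an equilibrium because $K$ is invariant.

\subsection{Convergence and stability}
Let $\varepsilon>0$. By Lemma~\ref{lem}, there is $T\geq0$ such that
\[
|\varphi_t(x)-\overline x|<\varepsilon\qquad\text{for all }x\in\Omega\text{ and all }t\geq T.
\]
Hence every solution in $\Omega$ converges to $\overline x$, and there is no other equilibrium in $\Omega$. If moreover $|x-\overline x|<\varepsilon e^{-\Lambda T}$, then by \eqref{gron} the same bound holds for $0\leq t\leq T$. So $\overline x$ is stable. \qed

\end{document}
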